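# Which Populations Obey Power Laws in Priority Queuing Theory: Diversity and Procrastination beyond the Wiener Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within a Wiener approximation, Saichev and Sornette found that a density $\sim|\beta|^{\nu}$ of time deficits makes the waiting time of a lowest-priority task decay as $1/t^{\alpha}$, with $\alpha=1+\nu/2>1/2$. We characterize the power laws of the queue itself. We assume that task sizes and inter-arrival times have finite variance and that working speeds are bounded away from zero and infinity. Among overloaded individuals, backlog and procrastination must have finite moments of all orders. The joint distribution of deficit, backlog and procrastination is otherwise arbitrary. We prove that the population tail, with its plateau removed, is regularly varying if and only if the average of a corrected Wiener term and a one-jump term is, and that the two are then equivalent. For light-tailed backlogs independent of the deficit, and under a mild continuity assumption, this gives a necessary and sufficient condition for the law $\alpha=1+\nu/2$. For underloaded populations with independent power-law inputs, we obtain four regimes with their amplitudes, and the exponents fill $(0,\infty)$. With light-tailed tasks and an equilibrium backlog, the exponent is $(1+\nu)/2$.

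## I. Introduction

The time that people take to act on a request often has a power law tail. Priority queues explain this by competition between tasks [2], and give the exponent $\alpha=1/2$ for the survival distribution when arrivals and executions balance [3]. Browser updates show a wider range of behaviors. Maillart et al. [4] report exponents near $0.3$, $0.5$ and $0.9$, as well as plateaus.

Saichev and Sornette [1] attributed such deviations to diversity and procrastination. They replaced the workload by a Wiener process, fixed the initial backlog, and averaged over a time deficit $\beta$ with density $\sim|\beta|^\nu$ near zero. Their main result is $\alpha=1+\nu/2\in(1/2,\infty)$. Procrastination at a common rate adds a slow transient and leaves the final exponent unchanged. Ref. [4] fits mixtures of this kind to data. Wiener passage times with random parameters are also standard in survival analysis [5].

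The rigorous results known to us concern a single queue. At fixed drift and under regularity assumptions on the tails, long busy periods are described by Zwart [6] and by Denisov and Shneer [7]. The closest work is Wachtel's [8] on walks started at zero with small negative drift. He treats the diffusive window and, under further tail assumptions, the moderate deviation and big-jump ranges. Kamphorst and Zwart [9] prove uniform big-jump asymptotics for Poisson arrivals and regularly varying task sizes. These results do not determine a population average, which involves all backlogs, all time scales and both signs of the drift.

Our goal is to determine that average without any regularity assumption on the tails of the tasks. In this generality we do not seek an asymptotic formula for each individual. We prove instead a uniform two-sided inequality whose error is small compared with the survival probabilities at an earlier time. Such an error disappears on averaging whenever the average is a power law.

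Section II defines the model and states the main result, Theorem 1, which is proved in Section III. Section IV determines when the exponent $1+\nu/2$ is correct. Section V derives the regimes produced by diverse procrastination and by an equilibrium backlog. Section VI concludes.

## II. Model and main result

### A. Formulation in terms of a spare capacity and an effective backlog

Ordinary tasks arrive at the times $T_1=0$, $T_{k+1}=T_k+\tau_k$, and have sizes $\eta_k$. The sequences $\{\eta_k\}$ and $\{\tau_k\}$ are positive, i.i.d. and independent of each other. Their laws are the same for all individuals, with
$$E\eta=E\tau=1,\qquad 0<\sigma^2=\operatorname{Var}\eta+\operatorname{Var}\tau<\infty .$$

An individual works at speed $c=1+a$. She is *underloaded* if her spare capacity $a$ is positive and *overloaded* if it is negative. Near zero, the time deficit $\beta$ of [1] is proportional to $-a$.

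The target task has the lowest priority and appears at time $0$ behind a backlog $\eta_0\ge0$. It is performed when the queue is empty and the unused capacity (free time multiplied by $c$) has reached a threshold $\Theta\ge 0$. An exponential $\Theta$ gives the procrastination rule of [1], in which the task is performed at a constant rate during free time.

Let $I(s)=\sum_{T_k<s}\eta_k$. The unused capacity at time $t$ is $\sup_{s\le t}(cs-\eta_0-I(s))_+$. The completion time $\mathcal T$ is therefore the first positive zero of the *load* $x+I(s)-cs$, where $x=\eta_0+\Theta$ is the *effective backlog*. Put
$$H_k=x+\eta_1+\dots+\eta_k,\qquad W_k=H_k-cT_k,\qquad Y_k=H_k-cT_{k+1}. \tag{1}$$
Then $Y$ is a random walk started at $x$, with steps $\xi=\eta-c\tau$ of mean $-a$, and
$$N=\min\{k\ge1:Y_k\le0\},\qquad \mathcal T=H_N/c,\qquad T_N<\mathcal T\le T_{N+1}. \tag{2}$$
We set $\mathcal T=\infty$ if $N=\infty$.

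An individual is a pair $(x,a)$, and a population is a probability law $\Pi$ for this pair. The symbols $\Pr$ and $E$ refer to the task flow. Overbars and $\langle\cdot\rangle$ denote averages over $\Pi$. Throughout the paper we assume:

* **(A)** All speeds lie in an interval $[c_0,c_1]$ with $0<c_0<1<c_1<\infty$.
* **(B)** $\langle x^m;\,a<0\rangle<\infty$ for every $m>0$.

Condition (B) is empty when nobody is overloaded. It also holds for a fixed backlog with exponential procrastination at a common rate.

### B. The three mechanisms of a long wait

For a given individual define
$$p=\Pr\{\mathcal T=\infty\},\qquad Q(t)=\Pr\{t<\mathcal T<\infty\},\qquad h=h(x,a)=x+E[-Y_N;N<\infty].$$
The fraction of the population that has not acted by time $t$ is $\bar p+\bar Q(t)$. We have $p=0$ for $a\geq0$, and Wald's identity gives $EN=h/a$ for $a>0$.

The first mechanism is diffusion. A Wiener process with drift $-a$ and variance $\sigma^2$, started at $y$, first reaches zero in $(t,\infty)$ with probability
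$$F(t;y,a)=\int_t^\infty\frac{y}{\sqrt{2\pi\sigma^2s^3}}\exp\Big(-\frac{(y-as)^2}{2\sigma^2s}\Big)ds. \tag{3}$$
We put $D(t)=F(t;h,a)$. The replacement of $x$ by $h$ is in the spirit of Siegmund's corrected diffusion approximation [10].

The other two mechanisms are single jumps. An underloaded individual may be delayed by one very large task, as in [6]. An overloaded individual may be freed by one long lull, which resembles late ruin by one large claim [11]. For $|a|t\ge\max(x,\sqrt t)$ we put
$$J(t)=\begin{cases}\dfrac ha\,\Pr\{\eta>at\},& a>0,\\[2mm] \dfrac{pc}{|a|}\,E(\tau-|a|t)_+,& a<0,\end{cases} \tag{4}$$
and otherwise $J(t)=0$. Finally, let $R=D+J$.

**Theorem 1.** *Assume (A) and (B). For every regularly varying function $U$,*
$$\limsup_{t\to\infty}\bar Q(t)/U(t)=\limsup_{t\to\infty}\bar R(t)/U(t).$$
*When this value is finite, the lower limits also coincide. In particular, $\bar Q$ is regularly varying if and only if $\bar R$ is, and then*
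$$\bar Q(t)\sim\bar D(t)+\bar J(t).$$

## III. Derivation of the population law

Constants $C$ in this section depend only on $c_0$, $c_1$ and the laws of $\eta$ and $\tau$. We write $\mu=\max(-a,0)$. The symbol $O(t^{-\infty})$ denotes a quantity that decays faster than every power of $t$.

We use three classical facts.

* The process $(I(ts)-ts)/\sqrt t$, $s\geq0$, converges weakly to a Wiener process of variance $\sigma^2$ [12].
* For independent variables, an increasing event and a decreasing event are negatively correlated (Harris [13]). Both $N$ and $\mathcal T$ increase with the variables $(\eta_k,-\tau_k)$.
* A centered walk $S_k$ with step variance $v$ satisfies the Hájek–Rényi inequality
$$\Pr\{|S_k|\ge y+\lambda k\text{ for some }k\}\le v/(\lambda y),\qquad y,\lambda>0. \tag{5}$$

### A. Uniform estimates for the random walk

For $b\ge\max(1,x)$, let $\rho=\min\{k\ge1:Y_k\notin(0,b]\}$.

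**Lemma 1.** *The following hold uniformly in $a$.*

*(i) $E\rho\le C(1+x)b$.*

*(ii) $x\le h\le C(1+x)$ and $h+\mu\ge(1+x)/C$. Also $h/x\to1$ as $x\to\infty$. For fixed $x$, the variables $Y_N1\{N<\infty\}$ are uniformly integrable.*

*(iii) As $b\to\infty$, uniformly in $x\le b$,*
$$b\Pr\{Y_\rho>b\}=(1+o(1))(h-aE\rho)+o(1+x).$$

*(iv) If $a<0$, then $p\asymp\min(1,(1+x)\mu)$, and $E[N\wedge k]\le Cpk$ for $k\ge\mu^{-2}$.*

*Proof.* Choose $\epsilon_0>0$ such that $\Pr\{\pm(\xi+a)>2\epsilon_0\}\ge\epsilon_0$ for both signs and all speeds. If $a\le\epsilon_0$, each ascending ladder height exceeds $\epsilon_0$ with probability at least $\epsilon_0$. If $a>\epsilon_0$, the probability of no further ascending ladder epoch is bounded below: take a fixed number of steps below $-\epsilon_0$ and apply (5). In both cases the ascending ladder renewal measure gives mass at most $C$ to every unit interval. By symmetry, so does the descending one.

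Split a path at the first time it attains its minimum. If it ends in $[j,j+1)$ before time $N$, that minimum is a descending ladder point in $[0,\min(x,j+1)]$. By the duality lemma [14, XII.2], the occupation measure of the remaining piece is the weak ascending ladder renewal measure. Hence
$$G_j:=\sum_{k\ge0}\Pr\{j\le Y_k<j+1,\ N>k\}\le C(1+\min(x,j)). \tag{6}$$
Summing over $j\le b$ gives (i).

For $r\ge0$,
$$E[(-Y_N-r)_+;N<\infty]\le\sum_{j\geq0}G_j\,E(c_1\tau-j-r)_+ .$$
Since $\sum_jE(c_1\tau-j)_+<\infty$, (6) and dominated convergence give the upper bound, the limit and the uniform integrability in (ii). The first step gives $h\ge x+E(x+\xi)^-\ge\max(x,E\xi^-)$. Moreover $E\xi^-+\mu=\max(E\xi^-,E\xi^+)\ge\epsilon_0^2$. This proves (ii).

Let $V=E[Y_\rho;Y_\rho>b]$. Wald's identity, the Markov property and (ii) give
$$h-aE\rho=E[h(Y_\rho,a);Y_\rho>b]=(1+o(1))V.$$
For every $\lambda>0$,
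$$0\le V-b\Pr\{Y_\rho>b\}\le\lambda V+E\rho\;E[\eta;\eta>\lambda b].$$
The last term is $o(1+x)$ by (i) and $E\eta^2<\infty$. This proves (iii).

For (iv), suppose $(1+x)\mu<1$ and take $b=1/\mu$. Then $b\Pr\{Y_\rho>b\}\le h+\mu E\rho\le C(1+x)$, so for $k\geq\mu^{-2}$,
$$pk\le E[N\wedge k]\le E\rho+k\Pr\{Y_\rho>b\}\le C(1+x)\mu k.$$
When $(1+x)\mu\ge1$ we use $E[N\wedge k]\le k$.

It remains to bound $p$ from below. Take $b=K/\mu$ with $K$ a large constant. By (5), a walk started above $b$ survives forever with probability at least $1/2$. For $x\le b$, (ii) and (iii) give $\Pr\{Y_\rho>b\}\ge(1+x)/(Cb)$. ∎

Lemma 1 and the finiteness of the variances imply that, uniformly in the individual,
$$D(t)\le\min(1,Ch/\sqrt t),\qquad J(t)=o\big(\min(1,(1+x)/\sqrt t)\big). \tag{7}$$
The substitution $s\mapsto2s$ in (3) gives
$$D(t)\le e^{-a^2t/8\sigma^2}D(t/2)\qquad\text{if }h\le|a|t/2. \tag{8}$$

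### B. A two-sided inequality for one individual, and its average

**Proposition 1.** *For every $\epsilon\in(0,1/4)$ there are $\delta\in(0,1/4)$ and a function $\omega(t)\to0$ with the following property. For all large $t$, and all individuals with $a\ge0$ or $x\le\sqrt t$,*
$$(1-\epsilon)R((1+\epsilon)t)-\omega(t)\Delta(t)\le Q(t)\le(1+\epsilon)R((1-\epsilon)t)+\omega(t)\Delta(t), \tag{9}$$
*where $\Delta(t)=Q(\delta t)+D(\delta t)+e^{-\sqrt t}$.*

*Proof of Theorem 1.* By (B), the excluded individuals have mass $O(t^{-\infty})$, and $Q$ and $R$ are bounded. So (9) holds for the averages, up to a term $O(t^{-\infty})$.

Suppose $\bar R=O(U)$. The upper inequality shows that $f=\bar Q/U$ satisfies $f(t)\le \text{const}+\frac12f(\delta t)$ for large $t$. Since $f$ is eventually locally bounded, iteration shows that it is bounded at infinity.

Suppose instead $\bar Q=O(U)$. The lower inequality gives $\bar D((1+\epsilon)t)\le O(U(t))+o(\bar D(\delta t))$. The same iteration yields $\bar D=O(U)$.

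In either case $\bar\Delta=O(U)$. Divide the averaged inequalities by $U(t)$, let $t\to\infty$, and then let $\epsilon\to0$. ∎

To prove Proposition 1, it suffices to establish (9) with error $o(\Delta)$ along a subsequence of any sequence of admissible individuals and times $t\to\infty$. The number $\delta$ must not depend on the sequence. Some subsequence falls in one of four cases:

1. $x/\sqrt t\to v<\infty$ and $a\sqrt t\to u\in\mathbb R$.
2. $a\ge0$, $x/\sqrt t\to\infty$ and $x\ge\epsilon at/8$.
3. $a\sqrt t\to+\infty$ and $x<\epsilon at/8$.
4. $a\sqrt t\to-\infty$ and $x\le\sqrt t$.

Decreasing $\delta$ increases $\Delta$, so each case may impose its own upper bound on $\delta$. We always take $\delta\le\epsilon/16$.

### C. The diffusive regime and large backlogs

**Case 1.** We show that $Q(t)\sim D(t)\asymp(1+x)/\sqrt t$. Then (9) follows from (7) and the monotonicity of $D$.

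Let $v>0$. The invariance principle gives $Q(st)\to F(s;v,u)$ for each $s>0$, provided that $\limsup Q(Kt)\to0$ as $K\to\infty$. For $u\ge0$ this holds because the limiting passage time is finite. For $u<0$, the event $Kt<\mathcal T<\infty$ requires either $T_{\lfloor Kt/2\rfloor+1}>Kt$ or $Y_j\le0$ for some $j>Kt/2$. By (5), its probability is at most $o(1)+C/(Ku^2)$.

Since $h\sim x$, we also have $D(t)\to F(1;v,u)$, as required. The convergence of $Q(st)$ is uniform when $s$ and the scaled backlog range over compact subsets of $(0,\infty)$.

Let $v=0$. Following Denisov, Sakhanenko and Wachtel [15], we restart the walk once it reaches a small diffusive level $b=\lambda\sqrt t$. Here $\mu\to0$, so $h\asymp1+x$. Lemma 1 gives
$$\Pr\{Y_\rho>b\}=(1+O(\lambda)+o(1))\frac{h}{\lambda\sqrt t},$$
$$\Pr\{T_{\rho+1}>\sqrt\lambda\,t\}\le \frac{E\rho}{\sqrt\lambda\,t}\le C\sqrt\lambda\,\frac h{\sqrt t},\qquad \Pr\{Y_\rho>(1+\lambda)b\}\le E\rho\,\Pr\{\eta>\lambda b\}=o\Big(\frac h{\sqrt t}\Big).$$

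Outside the last two events, $\mathcal T>t$ requires $Y_\rho>b$. The queue then restarts at time $T_{\rho+1}$ with backlog $Y_\rho$, and the result for $v>0$ applies. As $s\to1$ and $y\to0$,
$$F(s;y,u)/y\to g(u):=\int_1^\infty(2\pi\sigma^2r^3)^{-1/2}e^{-u^2r/2\sigma^2}dr .$$
Letting $t\to\infty$ and then $\lambda\to0$ gives $Q(t)\sim g(u)h/\sqrt t\sim D(t)$.

**Case 2.** We may assume $x/(at)\to r\in[\epsilon/8,\infty]$. On times of order $t$, the fluctuations of the input are of order $\sqrt t=o(x)$, and $h\sim x$. Thus $Q(st)$ and $D(st)$ both tend to $1$ for $s<r$, and to $0$ for $s>r$.

Also $J\to0$ by (7), so (9) holds with error $o(1)$. This error is $o(\Delta)$ because $\delta<r$.

### D. Underloaded individuals: one very large task

**Case 3.** Put $b=\epsilon at/8$. The fluctuations of the input up to time $t$ are $o(at)$ in probability. Hence, if the load just before or just after an arrival is $w$, the remaining time $\mathcal T'$ satisfies
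$$\min(\mathcal T',t)=\min(w/a,t)+o(t)\quad\text{in probability, uniformly in }w. \tag{10}$$

Let $L=\min\{k:W_k>b\}$, $M=L\wedge N$ and $\mathcal B=\{L\le N\}$. By (10), $\Pr(\mathcal B)\le2Q(\delta t)$. The event $\{M\ge k\}$ is independent of $\eta_k$, so
$$\Pr\{\mathcal B,\ \eta_L>y\}=EM\,\Pr\{\eta>y\},\qquad y\ge b. \tag{11}$$

*Upper bound.* We split the event $\{\mathcal T>t\}$ into three parts.

* No arrival before time $\delta t$ lifts the load above $b$. The next arrival then occurs before $\delta t+b/c\le t/2$ and finds a load in $(0,b]$. By (10), this part has probability $o(Q(\delta t))$.
* $T_L<\delta t$ and $\eta_L\le(1-\epsilon)at$. Then $W_L\le(1-7\epsilon/8)at$, while the remaining time must exceed $(1-\delta)t$. By (10), this part has probability $o(\Pr(\mathcal B))$.
* $T_L<\delta t$ and $\eta_L>(1-\epsilon)at$. By (11) and $EM\le h/a$, this part has probability at most $J((1-\epsilon)t)$.

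*Lower bound.* By (10) and (11),
$$Q(t)\ge(1-o(1))\,EM\,\Pr\{\eta>(1+\epsilon)at\}.$$
The Markov property, Lemma 1(ii) and (11) give
$$EN-EM\le\frac Ca\Big(b\Pr(\mathcal B)+EM\;E[\eta;\eta>b]\Big)\le Ct\Pr(\mathcal B)+o(EM),$$
where we used $ab\to\infty$. Since $t\Pr\{\eta>at\}\to0$, we obtain
$$J((1+\epsilon)t)\le(1+o(1))Q(t)+o(Q(\delta t)).$$
Finally, $D((1+\epsilon)t)=o(D(\delta t))$ by (8). This proves (9).

### E. Overloaded individuals: one long lull

**Case 4.** Here $\mu=1-c$, $\mu^2t\to\infty$ and $1+x=o(\mu t)$. We may take $\epsilon$ small and prove (9) with $C\epsilon$ in place of $\epsilon$. The estimates below are uniform for $s$ and $k$ larger than any fixed multiple of $t$. In that range
$$J(s)=p\int_{cs}^\infty\Pr\{c\tau>\mu y\}\,dy.$$

*Typical behavior of the survivors.* Let $\mathcal O_s$ be the event that
$$|H_j-j|+|T_j-j|>\epsilon\mu s \tag{12}$$
for some $j\le N\wedge3s$. The centered sums of the $\eta$'s and of the $\tau$'s, stopped at $N\wedge\lfloor 3s\rfloor$, have second moments at most $Cps$ by Lemma 1(iv). Doob's inequality gives $\Pr(\mathcal O_s)=o(p)$.

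By Harris's inequality and (5),
$$\Pr\{k<N<\infty\}\le\Pr\{N>k\}\Pr\{Y_j\le0\text{ for some }j>k\}=o(\Pr\{N>k\}).$$
Outside $\mathcal O_s$, the event $\mathcal T>s$ forces $N>cs/2$. Therefore
$$\Pr\{N\geq k\}\sim p,\qquad\Pr\{\mathcal T>s\}\le2p. \tag{13}$$

*Lower bound.* Let $k\ge(c+2\epsilon)t$. The event
$$\{N\ge k,\ H_k>ct,\ W_k\le(1+\epsilon)\mu k\}$$
contains $\{N\ge k\}\setminus\mathcal O_k$ and is independent of $\tau_k$. If it occurs and $c\tau_k>(1+\epsilon)\mu k$, then $N=k$ and $\mathcal T>t$. Summing over $k$ gives
$$Q(t)\ge(1-C\epsilon)J((1+C\epsilon)t).$$
Together with (8), this is the lower inequality in (9).

From now on $s$ runs over $t,2t,4t,\dots$, and $b=\lambda\mu s$. The small constant $\lambda=\lambda(\epsilon)$ is chosen below. Comparing a sum with an integral, and applying the lower bound at time $\lambda t/4$, we get
$$p\sum_s s\Pr\{\tau>b\}=O(J(\lambda t/2))=O(Q(\lambda t/4)). \tag{14}$$

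*Upper bound: the main term.* Let $\mathcal E_s$ be the union of three events:

* (a) $\sum_{j\le k}(1-\eta_j)>\epsilon\mu s$ for some $k\le3s$.
* (b) $\sum_{j\le k}(\tau_j\wedge b-1)>\epsilon\mu s$ for some $k\le3s$.
* (c) At least two of the $\tau_j$ with $j\le3s$ exceed $b$.

Suppose that $s<\mathcal T\le2s$ and that $\mathcal E_s$ fails. Since $H_N=c\mathcal T$ and (a) fails, we have $N\le3s$, and then $N\le(c+\epsilon\mu)\mathcal T$. Since (b) fails,
$$\mathcal T\le T_{N+1}\le N+\epsilon\mu s+\sum_{j\le N}(\tau_j-b)_+ .$$
Since (c) fails, exactly one $j\le N$ has $\tau_j>b$, and for this index
$$\tau_j>(1-2\epsilon)\mu\mathcal T\ge\frac{1-2\epsilon}{c+\epsilon}\,\mu j .$$

By (13), the indices $j\ge(c-3\epsilon)t$ contribute, for all $s$ together, at most
$$\sum_{j\ge(c-3\epsilon)t}\Pr\{N\ge j\}\Pr\Big\{\tau>\frac{1-2\epsilon}{c+\epsilon}\mu j\Big\}\le(1+C\epsilon)J((1-C\epsilon)t).$$

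If $j<(c-3\epsilon)t$, then (12) holds at the index $j$. Indeed, either $j=N$ and $H_j>cs$, or $j<N$ and $W_j>c\tau_j>\mu j+\epsilon\mu s$. The event that $N\ge j$ and (12) holds is independent of $\tau_j$. These indices therefore contribute at most
$$\sum_s s\Pr(\mathcal O_s)\Pr\{\tau>b\}=o(Q(\lambda t/4)),$$
by (14).

*Upper bound: the exceptional events.* The event $\mathcal E_s$ is decreasing, so Harris's inequality and (13) give $\Pr\{\mathcal E_s,\mathcal T>s\}\le2p\Pr(\mathcal E_s)$. It remains to prove that $p\sum_s\Pr(\mathcal E_s)=o(\Delta)$.

Event (c) has probability at most $(3s\Pr\{\tau>b\})^2$, and $s\Pr\{\tau>b\}\to0$ uniformly in $s$. Its contribution is $o(Q(\lambda t/4))$ by (14).

For (b), put $\zeta=\tau\wedge b-1$, $m=2\mu/c$ and
$$\chi(b)=\Pr\Big\{\sum_{j\le k}(\tau_j-1)>b+mk\text{ for some }k\Big\}.$$
Let $r_*>0$ solve $Ee^{r_*(\zeta-m)}=1$, with $r_*=\infty$ if $\zeta\le m$ almost surely. Stop the exponential martingale when the walk with steps $\zeta_j-m$ first exceeds $b$. The overshoot is at most $b$, so $\chi(b)\ge e^{-2r_*b}$.

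Let $r=\min(r_*,\mu)$ and $\phi(y)=e^y-1-y$. By convexity, $Ee^{r\zeta}\le e^{rm}$. Also $-E\zeta\le C/b\le\mu$ for large $t$. Hence $E\phi(r\zeta)\le Cr\mu$. Since $\phi(\ell y)\le2\ell^2\phi(y)$ for $y\ge-1$ and $0<\ell<1$, and since $E\zeta\le0$, we obtain
$$Ee^{\ell r\zeta}\le\exp(C\ell^2r\mu).$$

Take $\ell$ to be a small multiple of $\epsilon$. The exponential maximal inequality then bounds the probability of (b) by $\exp(-\epsilon^2r\mu s/C_1)$, with $C_1$ independent of $\lambda$. After enlarging $C_1$, the same bound holds for (a), because $r\le\mu$ and $Ee^{z(1-\eta)}\le e^{Cz^2}$ for $0\le z\le1$.

Choose $\lambda=\epsilon^2/(4C_1)$. The bound becomes
$$e^{-4rb}\le\chi(b)^2+e^{-4\lambda\mu^2s}.$$
By (5), $\chi(b)\le C/(\lambda\mu^2s)$. Summing over $s$, the events (a) and (b) contribute at most
$$o\big(p\,\chi(\lambda\mu t)\big)+Cp\,e^{-4\lambda\mu^2t}. \tag{15}$$

To bound the first term, let $k=\lfloor c\lambda t/3\rfloor$ and consider three independent events.

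* $N>k$, $H_k\ge k/2$ and $Y_k\le2\mu k$. This has probability at least $p/2$, because $\Pr(\mathcal O_k)=o(p)$.
* $\sum_{j\le i}(\eta_{k+j}-1)\le\mu k+\mu i$ for all $i$. This has probability at least $1/2$, by (5).
* $\sum_{j\le i}(\tau_{k+j}-1)>\lambda\mu t+mi$ for some $i$. This has probability $\chi(\lambda\mu t)$.

Together they give $Y_{k+i}\le3\mu k-c\lambda\mu t\le0$, so that $k/2<\mathcal T<\infty$. Thus $p\chi(\lambda\mu t)\le4Q(\delta t)$ when $\delta\le c_0\lambda/7$.

If $\mu$ stays away from zero, the second term of (15) is $o(e^{-\sqrt t})$. Otherwise we may assume $\mu\to0$. Then $p\le Ch\mu$ and $h\le C\sqrt t$ by Lemma 1. Restricting (3) to $[\delta t,2\delta t]$ gives
$$D(\delta t)\ge c_\delta\,h\,t^{-1/2}e^{-2\delta\mu^2t/\sigma^2}$$
with $c_\delta>0$. So the second term is $o(D(\delta t))$ when $\delta\le\lambda\sigma^2$. This completes the proof of Proposition 1. ∎

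## IV. Distributions of the time deficit: range of validity of the exponent $1+\nu/2$

Put
$$\Psi(y)=\Pi(|a|\le y),\qquad h_0=\langle h(x,0)\rangle,\qquad K_\theta=\int_0^\infty g(u)\,\theta u^{\theta-1}du=\frac{2\,\Gamma(1+\theta/2)\,(2\sigma^2)^{(\theta-1)/2}}{(1+\theta)\sqrt\pi}.$$
A density $\sim|\beta|^\nu$ corresponds to $\Psi(y)\sim Ay^\theta$ with $\theta=1+\nu$. From here on, constants may also depend on $\Pi$.

We need the continuity of $h$ at $a=0$. As $a\downarrow0$, the pair $(N,Y_N)$ converges almost surely, so Lemma 1(ii) gives $h(x,a)\to h(x,0)$. The same holds as $a\uparrow0$ if $\eta$ or $\tau$ has a continuous law, since then $Y_N<0$ almost surely at $a=0$.

**Theorem 2.** *Let $x$ be independent of $a$ and have finite moments of all orders. Assume either that nobody is overloaded, or that $\eta$ or $\tau$ has a continuous law.*

*(a) Let $\Psi(y)\sim Ay^\theta$ as $y\downarrow0$, with $A,\theta>0$, and put $\alpha=(1+\theta)/2$. Then*
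$$\bar Q(t)\sim K_\theta Ah_0\,t^{-\alpha} \tag{16}$$
*if and only if both of the following conditions hold:*

* *$\Pi(a>0)=0$ or $\Pr\{\eta>t\}=o(t^{-\alpha})$;*
* *$\Pi(a<0)=0$ or $E(\tau-t)_+=o(t^{-\alpha})$.*

*(b) Let $\eta$ and $\tau$ have finite moments of all orders. Then $\bar Q$ is regularly varying with index $-\alpha$ if and only if $\Psi$ is regularly varying at zero with index $2\alpha-1$.*

Finite variance implies the first condition in (a) for $\alpha\le2$, and the second for $\alpha\le1$. Under the assumptions of the theorem, a density $\psi$ of $a$ that is continuous and positive at zero therefore always gives $\bar Q(t)\sim\psi(0)h_0/t$. Beyond these thresholds the Wiener prediction can fail.

*Proof.* Individuals with $x>t^{1/8}$ have mass $O(t^{-\infty})$. By (8), those with $x\le t^{1/8}$ and $|a|>t^{-1/4}$ contribute $O(t^{-\infty})$ to $\bar D$. For the others, the exponential in (3) equals $(1+o(1))e^{-a^2s/2\sigma^2}$, uniformly in $s\ge t$. Independence and the continuity of $h$ give
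$$\bar D(t)=(1+o(1))\,h_0\int_t^\infty\frac{\langle e^{-a^2s/2\sigma^2}\rangle}{\sqrt{2\pi\sigma^2s^3}}\,ds+O(t^{-\infty}). \tag{17}$$

By Karamata's Tauberian theorem [16, §1.7], $\langle e^{-a^2s/2\sigma^2}\rangle$ is regularly varying with index $-\theta/2$ if and only if $\Psi$ is regularly varying at zero with index $\theta$. It is then equivalent to $\Gamma(1+\theta/2)\Psi(\sqrt{2\sigma^2/s})$. The integral in (17) is $O(t^{-1/2})$ and has a monotone integrand. By the monotone density theorem and Karamata's integration theorem, it has index $-\alpha$ if and only if the integrand has index $-\alpha-1$.

In (b) we have $\bar J=O(t^{-\infty})$, so the claim follows from Theorem 1.

In (a), equation (17) gives $\bar D\sim K_\theta Ah_0t^{-\alpha}$. By Theorem 1, (16) is equivalent to $\bar J=o(t^{-\alpha})$.

If $\Pi(a>0)>0$, then $\bar J(t)\ge\Pr\{\eta>c_1t\}/C$ for large $t$, since $h/a\ge1$. If $\Pi(a<0)>0$, then $\bar J(t)\ge E(\tau-t)_+/C$ by Lemma 1(iv). The conditions are therefore necessary.

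For sufficiency, group the individuals by the dyadic size $z$ of $|a|t$. Lemma 1 gives
$$\bar J(t)\le Ct^{1-\theta}\sum_zz^{\theta-1}\Pr\{\eta>z\}+Ct^{-\theta}\sum_zz^\theta E(\tau-z)_+ .$$
Here $z=2^i\sqrt t\le Ct$ with $i\ge0$, and each sum is present only if the corresponding sign of $a$ occurs.

For $\theta\le3$, the first term is at most $Ct^{-\alpha}\sum_zz^2\Pr\{\eta>z\}=o(t^{-\alpha})$. For $\theta>3$, it is $o(t^{1-\theta}\sum_zz^{\theta-1-\alpha})=o(t^{-\alpha})$, because $\theta-1>\alpha$.

For $\theta\le1$, the second term is at most $Ct^{-\alpha}\sum_zzE(\tau-z)_+=o(t^{-\alpha})$. For $\theta>1$, it is $o(t^{-\theta}\sum_zz^{\theta-\alpha})=o(t^{-\alpha})$. ∎

## V. Impact of procrastination and of the backlog: new power law regimes

By (7) and Theorem 1, $\bar Q(t)=O(t^{-1/2})$ whenever $\langle x\rangle<\infty$. An asymptotic exponent below $1/2$ thus requires an infinite mean effective backlog. We describe two ways in which this arises.

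Throughout this section everyone is underloaded, and $\Psi(y)\sim Ay^\theta$ with $A,\theta>0$. We use the following bound, valid for large $t$:
$$D(t)\le C\min\Big(1,\frac{1+x}{\sqrt t}\Big)e^{-a^2t/8\sigma^2}+1\{4x>\max(at,\sqrt t)\}. \tag{18}$$
For $h\le at/2$ it follows from (7) and (8). For $at/2<h\le\sqrt t$ it follows from (7), since $a^2t<4$. In the remaining case $h\le2x$ by Lemma 1(ii), and the indicator equals one.

### A. Diversity of procrastination rates

Suppose that $\eta_0$ is bounded and that $\Theta$ is exponential with an individual rate. If the fraction of rates below $y$ behaves as a multiple of $y^\gamma$ near zero, Karamata's theorem shows that $x$ has a power tail of index $\gamma$.

**Theorem 3.** *In the setting of this section, let $x$ be independent of $a$, and let*
$$\Pi(x>y)\sim By^{-\gamma},\qquad\Pr\{\eta>y\}\sim B'y^{-\kappa},\qquad B,B',\gamma>0,\quad\kappa>2 .$$
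*We allow $\gamma=\infty$ or $\kappa=\infty$, meaning that all moments are finite. Put*
$$\alpha=\min\Big\{\frac{1+\theta}2,\ \frac{\gamma+\theta}2,\ \gamma,\ \kappa\Big\}.$$
*If exactly one entry attains the minimum, then $\bar Q(t)\sim\Lambda t^{-\alpha}$, with $\Lambda$ as follows.*

| Regime | Cause of the long wait | $\alpha$ | $\Lambda$ |
|---|---|---|---|
| I | near balance | $(1+\theta)/2$ | $K_\theta Ah_0$ |
| II | near balance and procrastination | $(\gamma+\theta)/2$ | $AB\gamma\theta\int_0^\infty\!\int_0^\infty F(1;v,u)\,v^{-\gamma-1}u^{\theta-1}du\,dv$ |
| III | procrastination alone | $\gamma$ | $B\langle a^{-\gamma}\rangle$ |
| IV | one very large task | $\kappa$ | $B'\langle h\,a^{-1-\kappa}\rangle$ |

Every $\alpha\in(0,\infty)$ occurs. In regime II the two kinds of diversity act together, and the exponent depends on both.

*Proof.* By Theorem 1 it suffices to evaluate $\bar R$. In upper bounds, an infinite index is replaced by a large finite one. The averages $D_1$ and $D_2$ of the two terms in (18) satisfy
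$$D_1\le Ct^{-(\theta+\min(1,\gamma))/2}\log t,$$
$$D_2\le C\langle\max(at,\sqrt t)^{-\gamma}\rangle\le C\big(t^{-\gamma}+t^{-(\gamma+\theta)/2}\big)\log t .$$

If $\gamma>1$, then
$$\bar J\le Ct^{-\kappa}\langle a^{-1-\kappa};a\ge t^{-1/2}\rangle\le C\big(t^{-\kappa}+t^{-(\theta+\kappa-1)/2}\big)\log t .$$
If $\gamma\le1$, the average of $(1+x)1\{x\le at\}$ over $x$ is at most $C(at)^{1-\gamma}\log t$ for $at\ge\sqrt t$. Hence
$$\bar J\le Ct^{1-\kappa/2}\langle\max(at,\sqrt t)^{-\gamma}\rangle\log t .$$
Since $\kappa>2$, we have $\bar J=o(t^{-\alpha})$ in regimes I–III. In regime IV we have $\bar D=o(t^{-\alpha})$.

*Regime I.* Here $\gamma>1$ and $D_2=o(t^{-\alpha})$. The law of $u=a\sqrt t$, multiplied by $t^{\theta/2}$, converges vaguely to $A\theta u^{\theta-1}du$. Its distribution function is at most $Cu^\theta$. For each $x$, $\sqrt t\,D(t)\to h(x,0)g(u)$ locally uniformly in $u$. Outside the indicator set in (18), $\sqrt t\,D(t)\le C(1+x)e^{-u^2/8\sigma^2}$. We may therefore integrate the limit.

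*Regime II.* Here $\theta<\gamma<1$. The law of $(v,u)=(x/\sqrt t,a\sqrt t)$, multiplied by $t^\alpha$, converges vaguely on $(0,\infty)\times[0,\infty)$ to $AB\gamma\theta v^{-\gamma-1}u^{\theta-1}dv\,du$. It gives mass at most $Cv^{-\gamma}u^\theta$ to $(v,\infty)\times[0,u]$. Moreover $D(t)\to F(1;v,u)$ locally uniformly.

It remains to control the complement of a compact set. Summing (18) dyadically, the region $v<v_0$ contributes $O(v_0^{1-\gamma})+o(1)$. The region $u>u_1$ contributes $O(u_1^{\theta-\gamma})$. The region $v>v_1$, $u\le u_1$ contributes $O(v_1^{-\gamma}u_1^\theta)$. All three can be made arbitrarily small.

*Regime III.* Here $\gamma<\theta$ and $D_1=o(t^{-\gamma})$, so only $x>at/4$ matters. For fixed $a$, $D(t)$ tends to $1$ or $0$ according as $x/(at)$ has a limit above or below $1$. The average of $t^\gamma D(t)1\{x>at/4\}$ over $x$ thus tends to $Ba^{-\gamma}$. It is bounded by $Ca^{-\gamma}$, which is integrable.

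*Regime IV.* Here $\gamma>2$ and $\theta>2\kappa-1>\kappa+1$. We have $t^\kappa J(t)\to B'ha^{-1-\kappa}$, with the integrable bound $C(1+x)a^{-1-\kappa}$. ∎

### B. Backlog in equilibrium with the task flow

An individual who has long worked close to balance carries a backlog of order $1/a$. The backlog and the deficit are then dependent, which Theorem 1 allows.

**Theorem 4.** *In the setting of this section, let $\eta$ have a finite exponential moment and let $\Theta=0$. Given $a$, let $x$ be the stationary workload seen by an arriving task, that is, a variable distributed as $\sup_{k\ge0}(\xi_1+\dots+\xi_k)$. Then*
$$\bar Q(t)\sim A\,\frac{\Gamma(1+\theta)}{\Gamma(2+\theta/2)}\Big(\frac{\sigma^2}{2t}\Big)^{\theta/2}.$$

The exponent is $(1+\nu)/2$, which is smaller by $1/2$ than for a fixed backlog. For $\nu<0$ it lies below $1/2$ without any procrastination.

*Proof.* We have $\bar J\le Ct\Pr\{\eta>\sqrt t\}=O(t^{-\infty})$. Since $Ee^{r\xi}\le1-ra+Cr^2$ for small $r>0$, the exponential maximal inequality gives $\Pi(x>y\mid a)\le e^{-ay/C}$. By (18), $\langle D(t)\mid a\rangle\le Ce^{-a^2t/C}$.

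By Kingman's heavy-traffic theorem [17], $ax$ converges in law, as $a\downarrow0$, to an exponential variable of mean $\sigma^2/2$. By Lemma 1(ii), so does $ah$. Scaling gives $D(t)=F(a^2t;ah,1)$. Hence, locally uniformly in $u=a\sqrt t>0$,
$$\langle D(t)\mid a\rangle\to\Pr\{\Upsilon>u^2\}.$$
Here $\Upsilon$ is the passage time to zero of the Wiener process with drift $-1$ started from that exponential level. Integrating against $A\theta u^{\theta-1}du$ yields $\bar D(t)\sim At^{-\theta/2}E\Upsilon^{\theta/2}$.

The Laplace transform of $\Upsilon$ is
$$Ee^{-s\Upsilon}=\frac2{1+\sqrt{1+2\sigma^2s}}=E\,\frac1{1+2\sigma^2sZ},$$
where $Z$ has the beta law with parameters $(1/2,3/2)$. So $\Upsilon$ is distributed as $2\sigma^2Z$ times an independent unit exponential variable, and
$$E\Upsilon^r=\Big(\frac{\sigma^2}2\Big)^r\frac{\Gamma(2r+1)}{\Gamma(r+2)}.$$
Take $r=\theta/2$ and apply Theorem 1. ∎

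## VI. Concluding remarks

Under finite variances and conditions (A) and (B), every power law of the population is accounted for by diffusion, one very large task, or one long lull. The exponent of [1] describes the first mechanism when the backlog is light-tailed and independent of the deficit. A measured exponent does not by itself identify the mechanism. For instance, $\alpha=0.3$ results from regime III with $\gamma=0.3$, and also from an equilibrium backlog with $\nu=-0.4$.

Our results concern survival distributions rather than densities. They do not cover infinite variances, deficits that vary in time, or heavy-tailed effective backlogs among overloaded individuals. Theorem 1 applies on the boundaries between the regimes of Theorem 3, but we have not evaluated $\bar R$ there.
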